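\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lazy Hamiltonian Monte Carlo: Sampling Logistic and Hinge Posteriors in Nearly Linear Time without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a Hamiltonian Monte Carlo (HMC) method for potentials that consist of a convex quadratic and $N$ logistic or hinge losses of linear forms in $d$ variables. This class contains Bayesian logistic and quantile regression and, through a penalty, uniform distributions on polytopes. From a warm start in near-isotropic coordinates, the method draws a sample with total variation error $\varepsilon$ in $\tO(Nd)$ expected arithmetic operations, which is the size of the input. The accuracy and the steepness of the losses enter only through logarithms. The best earlier bounds of this kind that we know are $\tO(Nd^3)$ in general and $\tO(Nd^2)$ for polytopes. With no warm start and no isotropy, the method samples in $\tO(Nd^{5/2})$ operations, and it estimates a marginal likelihood or the volume of a polytope in $\tO(Nd^{5/2}+Nd^2/\varepsilon^2)$ operations. As in variance-reduced HMC, the dynamics are driven by a table of old component gradients. We round each component gradient without bias to one of two values. A table entry then stays exact until the path crosses a hyperplane, and the variance of the rounding is absorbed by the curvature of the potential.
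\end{abstract}

\section{Introduction}

Bayesian regression calls for samples from a density $p^*(x)\propto\exp(-f(x))$ on $\R^d$, where
\begin{equation}\label{eq:f}
f(x)=\tfrac12x^\top Qx+\ip{c}{x}+\sum_{i=1}^N\phi_i(\ip{a_i}{x})
\end{equation}
and the losses $\phi_i$ are convex. One evaluation of $f$ or $\nabla f$ is a pass over the data and takes about $Nd$ operations. Hamiltonian Monte Carlo (HMC), in its underdamped Langevin form, simulates
\begin{equation}\label{eq:uld}
dX_t=V_t\,dt,\qquad dV_t=-\nabla f(X_t)\,dt-V_t\,dt+\sqrt2\,dW_t ,
\end{equation}
where $W_t$ is a Brownian motion. Cheng et al.~\cite{cheng} analyzed the scheme that freezes the gradient during each step and integrates the rest exactly.

Variance reduction lowers the cost of a step by reusing old component gradients \cite{saga,chatterji,zou,lst}. Hu, Huang and Huang \cite{hu} gave a common analysis of such estimators inside HMC. They bounded the error of an estimator by the changes of the component gradients along the path, which are small because the position moves only $O(h)$ in a step of length $h$. In their bounds, bias is also more costly than variance. All these results are polynomial in the ratio of smoothness to strong convexity. For hinge losses that ratio is infinite. For logistic regression it can be arbitrarily large in every coordinate system, because a feature vector of large norm acts as a wall.

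Geometric random walks need no smoothness. For an isotropic log-concave target and a warm start they use $\tO(d^2)$ evaluations of $f$, and they compute the normalizing constant from a cold start with $\tO(d^{3.5}+d^3/\varepsilon^2)$ evaluations \cite{kls,jllv,kv}. For polytopes with $N$ facets, several papers have lowered the resulting arithmetic cost. Lee and Vempala \cite{rhmc} used Riemannian HMC, and Jia et al.~\cite{jllv} used fast matrix multiplication. Mangoubi and Vishnoi \cite{mv} rechecked a constraint only when the ball walk could have reached it. This brings a step down to $\tO(N)$ operations, so that $\tO(d^2)$ steps amount to $\tO(d)$ passes. Their work is the closest to ours, and we take from it the use of slack and anti-concentration to schedule rechecks.

Hamiltonian paths that meet walls or kinks are also used in practice \cite{pakman,billiard}. Chalkis et al.~\cite{chalkis} made reflections cheap by precomputing an $N\times N$ Gram matrix. In continuous time, \eqref{eq:uld} relaxes within the square root of the Poincar\'e constant when $f$ is convex \cite{clw}, also with reflection in a convex domain \cite{el}. These last two results do not bound the cost of simulation. To our knowledge it has remained open whether polylogarithmically many passes suffice for one sample when nothing is assumed about smoothness.

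In this paper we show that they do, for logistic and hinge losses. We keep the integrator and the gradient table of variance-reduced HMC \cite{hu}, and arrange that each component gradient changes only a few times along the path. Table~\ref{tab:compare} compares the resulting costs with the best bounds known to us. Our contributions are the following.
\begin{enumerate}
\item We write every likelihood factor as an exact mixture of hinge factors. This gives an unbiased gradient estimator with one bit per datum. We prove that HMC with this estimator mixes as fast as with the full gradient, up to a constant.
\item We refresh the table lazily, so that the cost grows only polylogarithmically in $1/h$. This yields a sampler with nearly linear running time from a warm start.
\item We remove the warm start by annealing, and obtain faster algorithms for marginal likelihoods and polytope volumes.
\end{enumerate}

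\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Method & Reference & Targets & Warm, isotropic sample & Normalizing constant\\
\midrule
Geometric walks & \cite{kls,kv} & log-concave & $Nd^3$ & $Nd^{4.5}+Nd^4/\varepsilon^2$\\
Riemannian HMC & \cite{rhmc} & polytopes & $N^2d^{\omega-1/3}$ & $N^2d^{\omega-1/3}/\varepsilon^2$\\
Sublinear ball walk & \cite{mv,klartag} & polytopes & $Nd^2$ & $Nd^{4.5}+Nd^4/\varepsilon^2$\\
Batched ball walk & \cite{jllv} & polytopes & -- & $Nd^{\gamma}/\varepsilon^2$, $\gamma>3$\\
Lazy HMC & this paper & logistic, hinge, polytopes & $Nd$ & $Nd^{2.5}+Nd^2/\varepsilon^2$\\
\bottomrule
\end{tabular}
\caption{Arithmetic operations for $N\ge d$, up to logarithmic factors. The last column assumes no warm start and no isotropy. The exponent of matrix multiplication is $\omega$.}
\label{tab:compare}
\end{table}

\section{Preliminary}

We write $|\cdot|$ for the Euclidean norm and $t_+=\max(t,0)$. For a convex $\phi:\R\to\R$, $\phi'$ is the right derivative, $d\phi'$ is its Stieltjes measure, and $\phi''$ is the density of the absolutely continuous part of $d\phi'$. We assume $N\ge d$; otherwise replace $N$ by $d$ in the bounds.

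\begin{assumption}[Ridge sum]\label{as:1}
The potential has the form \eqref{eq:f} with $Q\succeq0$ and $a_i\neq0$, and $Z=\int e^{-f}$ is finite.
\end{assumption}

\begin{assumption}[Soft hinges]\label{as:2}
Each $\phi_i$ is convex with $\phi_i'(-\infty)=0$ and $\phi_i'(+\infty)=1$. There is a constant $B\ge1$ such that
$$\phi_i'(1-\phi_i')\le B\phi_i''\quad\text{almost everywhere.}$$
\end{assumption}

The logistic loss $\log(1+e^t)$ and the hinge $(t-b)_+$ both satisfy Assumption~\ref{as:2} with $B=1$. The norms $|a_i|$ are arbitrary, so the assumption places no limit on smoothness. The next assumption is needed only for Theorem~\ref{th:warm}.

\begin{assumption}[Known scales]\label{as:3}
The matrix $Q$ is diagonal. We know numbers $\sigma,R>0$ such that $\mathrm{Var}_{p^*}\ip{a_i}{x}\ge\sigma^2|a_i|^2$ for all $i$, and $\mathrm{Var}_{p^*}w\le R^2\,\E_{p^*}|\nabla w|^2$ for all smooth $w$. We set $\kappa=R^2/\sigma^2\ge1$ and $G=R\sum_i|a_i|$.
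\end{assumption}

A rotation, performed once, makes $Q$ diagonal without changing $\sigma$ or $R$. By (F2) below, $\kappa$ can be taken to be $O(\log 2d)$ times the condition number of the \emph{covariance} of $p^*$.

\medskip\noindent\textbf{Distance and warmness}: For measures of equal mass, $\TV(\mu,\mu')=\sup_E|\mu(E)-\mu'(E)|$. The mass of $\mu$ is $|\mu|$. A distribution $\mu$ is $M$-warm if $\mu\le Mp^*$.

\medskip\noindent\textbf{Cost model}: We count operations on real numbers. Elementary functions, values of $\phi_i$, and uniform or Gaussian scalars have unit cost. So does a draw from the one-dimensional law \eqref{eq:cond} below, for $\phi_i$ or a rescaling $\beta\phi_i(\cdot/\beta)$. For logistic and hinge losses this draw has a closed form (Appendix~\ref{app:cor}). A symmetric eigendecomposition costs $\tO(d^3)$.

\medskip\noindent\textbf{Known facts}: Let $p\propto e^{-U}$ be a log-concave density on $\R^d$ with covariance $\Sigma$.
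\begin{itemize}
\item[(F1)] The density of $\ip{a}{x}$ is at most $(a^\top\Sigma a)^{-1/2}$ \cite{lv07}.
\item[(F2)] The Poincar\'e constant of $p$ is $O(\|\Sigma\|_{\rm op}\log 2d)$ \cite{klartag}. If $U$ is $\beta$-strongly convex, then $\Sigma\preceq I/\beta$ \cite{bl}.
\item[(F3)] From $d\,\mathrm{polylog}(1/\delta)$ independent samples, the empirical covariance $S$ of paired differences $(x-x')/\sqrt2$ satisfies $\Sigma/2\preceq S\preceq2\Sigma$ with probability at least $1-\delta$ \cite{alpt}.
\item[(F4)] $\mathrm{Var}_pU\le d$ \cite{fmw}.
\item[(F5)] If $U$ is finite everywhere, hence locally Lipschitz, then $\Delta-\ip{\nabla U}{\nabla}$ on $C_c^\infty(\R^d)$ is essentially self-adjoint in $L^2(p)$ \cite{wielens}.
\end{itemize}

\section{A Lazy Framework for Variance-Reduced Hamiltonian Monte Carlo}

We rescale $x$ so that $R=1$, and begin with the gradient estimator. For each loss define the measure
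$$\nu_i(du)=e^{-\phi_i(u)}\big[\phi_i'(u)(1-\phi_i'(u))\,du+d\phi_i'(u)\big].$$
Lemma~\ref{le:mix} shows that $e^{-\phi_i(t)}=\int e^{-(t-u)_+}\nu_i(du)$. Therefore
\begin{equation}\label{eq:cond}
\nu_i(du\mid t)=e^{\phi_i(t)-(t-u)_+}\,\nu_i(du)
\end{equation}
is a probability law. Draw $x\sim p^*$ and then independent thresholds $u_i\sim\nu_i(\cdot\mid\ip{a_i}{x})$. Given $u=(u_1,\dots,u_N)$, the point $x$ has the potential
$$f_u(x)=\tfrac12x^\top Qx+\ip{c}{x}+\sum_i(\ip{a_i}{x}-u_i)_+ .$$
Its gradient is $Qx+g_u(x)$, where
$$g_u(x)=c+\sum_i\one\{\ip{a_i}{x}\ge u_i\}\,a_i .$$
Given $x$, this gradient is an unbiased estimator of $\nabla f(x)$.

As in SAGA, we store the last computed gradient of every component. Here it is a bit $y_i$, and we maintain $\tilde\nabla=c+\sum_iy_ia_i$. While the table is unchanged, we follow
\begin{equation}\label{eq:lin}
dX_t=V_t\,dt,\qquad dV_t=-(QX_t+\tilde\nabla)\,dt-V_t\,dt+\sqrt2\,dW_t .
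\end{equation}
Let $A_j=\left(\begin{smallmatrix}0&1\\-Q_{jj}&-1\end{smallmatrix}\right)$ and $e_2=(0,1)^\top$. After any time $t$, the pairs $z_j=(x_j,v_j)^\top$ are independent Gaussians with mean and covariance
\begin{equation}\label{eq:step}
e^{tA_j}z_j-\tilde\nabla_j\int_0^te^{rA_j}e_2\,dr,\qquad 2\int_0^te^{rA_j}e_2e_2^\top e^{rA_j^\top}dr .
\end{equation}
Both have closed forms, and for $Q=0$ they give the update of \cite{cheng,hu}. So any number of steps without a refresh costs $O(d)$ in total.

The bit $y_i$ cannot change until the path has covered the distance
$$r_i(x)=|\ip{a_i}{x}-u_i|/|a_i|$$
in the direction $a_i$. At equilibrium the velocity in this direction is a standard Gaussian. We therefore postpone the next refresh of $y_i$ by a time nearly proportional to $r_i(x)$. Algorithm~\ref{alg} gives the details.

\begin{algorithm}[t]
\caption{Lazy HMC}\label{alg}
\KwIn{Initial point $x$, step size $h\le1/e$, number of epochs $K$. Put $s=2\sqrt{\log(1/h)}$.}
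\For{epoch $=1$ \KwTo $K$}{
Draw independently $u_i\sim\nu_i(\cdot\mid\ip{a_i}{x})$ for all $i$, $v\sim\mathcal N(0,I)$ and $\tau\sim\mathrm{Exp}(1)$\;
Set the clock to $0$, $\tilde\nabla=c$, and $y_i=0$, $k_i=0$ for all $i$. Keep the $k_i$ in a heap\;
\While{$h\min_ik_i\le\tau$}{
Take $i$ with the least $k_i$, and advance $(x,v)$ to time $k_ih$ by \eqref{eq:step}\;
Set $y=\one\{\ip{a_i}{x}\ge u_i\}$, then $\tilde\nabla\leftarrow\tilde\nabla+(y-y_i)a_i$ and $y_i\leftarrow y$\;
Set $k_i\leftarrow k_i+\max\{1,\lceil r_i(x)/(2sh)\rceil\}$\;
}
Advance $(x,v)$ to time $\tau$ by \eqref{eq:step}\;
}
\KwOut{$x$.}
\end{algorithm}

\begin{theorem}\label{th:warm}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, let $\varepsilon\in(0,1/2)$, and put $\Lambda=\log(2BN\kappa(1+G)/\varepsilon)$. Run Algorithm~\ref{alg} with $K=\lceil14B\log(1/\varepsilon)\rceil$ and $h=e^{-C\Lambda}$, where $C$ is a large universal constant. Stop it, returning the initial point, if it exceeds $4T/\varepsilon$ operations, for a suitable
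$$T=O\big(B^2\sqrt\kappa\,N(d+\log N)\,\Lambda^{5/2}\big).$$
The resulting Markov kernel $\mathcal K$ satisfies
$$\TV(\mu\mathcal K,|\mu|\,p^*)\le M\varepsilon\qquad\text{for every measure }\mu\le Mp^* .$$
From an $M$-warm start, the expected number of operations is at most $2MT$.
\end{theorem}

\begin{remark}
For a near-isotropic target with $B,M=O(1)$, the cost is $\tO(Nd)$. No smoothness constant appears, and the Lipschitz parameter $G$ appears only in $\Lambda$. The reason is that a smaller step size is almost free: each bit is refreshed $O(B\sqrt\kappa\log^{3/2}(1/h))$ times on average in an epoch of about $1/h$ steps.
\end{remark}

\begin{remark}
Auxiliary variables that simplify a likelihood are classical \cite{psw,firefly}, and Dang et al.~\cite{dang} hold a random subsample fixed along an HMC trajectory. The risk is that $N$ auxiliary variables pin $x$ down and slow the chain. Here the conditional covariance of the estimator is $\sum_i\phi_i'(1-\phi_i')a_ia_i^\top\preceq B\nabla^2f$. It is paid for by the curvature term of Bochner's identity, which analyses of convex potentials usually discard.
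\end{remark}

The next theorem needs neither a warm start nor Assumption~\ref{as:3}.

\begin{theorem}\label{th:cold}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold with $Q\succ0$, and put $G_0=1+|Q^{-1/2}c|+\sum_i|Q^{-1/2}a_i|$. Let $\varepsilon\in(0,1/2)$, and let $\tO$ hide powers of $\log(BNG_0/\varepsilon)$.
\begin{enumerate}
\item[(i)] A point whose law is within $\varepsilon$ of $p^*$ in total variation can be drawn in $\tO(B^2Nd^{5/2})$ expected operations.
\item[(ii)] With probability at least $3/4$, $\log Z$ can be computed to additive error $\varepsilon$ in $\tO(B^2(Nd^{5/2}+Nd^2/\varepsilon^2))$ operations.
\end{enumerate}
\end{theorem}

\subsection{Complexity for Specific Models}

Each model below requires only a check of the assumptions.

\begin{corollary}[Logistic regression]\label{co:logistic}
Consider arbitrary features $z_i\in\R^d$, arbitrary binary labels, and the prior $\mathcal N(0,m^{-1}I)$. The posterior can be sampled to total variation error $\varepsilon$ in $\tO(Nd^{5/2})$ expected operations. The marginal likelihood can be estimated within a factor $e^{\pm\varepsilon}$, with probability $3/4$, in $\tO(Nd^{5/2}+Nd^2/\varepsilon^2)$ operations. The data and the prior enter only through $\log(2+\sum_i|z_i|/\sqrt m)$.
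\end{corollary}

Separable and highly imbalanced data are included.

\begin{corollary}[Piecewise linear losses]\label{co:hinge}
Theorems~\ref{th:warm} and~\ref{th:cold} apply with $B=1$ when the losses are hinge, absolute value or quantile losses with arbitrary positive weights. This includes Laplace priors, and logistic terms may be added.
\end{corollary}

\begin{corollary}[Polytopes]\label{co:poly}
Let $P=\{x:\ip{a_i}{x}\le1,\ i\le N\}$ contain the centered ball of radius $1/D$ and lie in the centered ball of radius $D$. Let $\tO$ also hide powers of $\log D$ and $\log M$.
\begin{enumerate}
\item[(i)] Suppose the uniform law on $P$ has covariance between two constant multiples of $I$. From a start that is $M$-warm for this law, it can be sampled to total variation error $\varepsilon$ in $\tO(MNd)$ expected operations.
\item[(ii)] In general it can be sampled in $\tO(Nd^{5/2})$ expected operations. The volume of $P$ can be estimated within a factor $e^{\pm\varepsilon}$, with probability $3/4$, in $\tO(Nd^{5/2}+Nd^2/\varepsilon^2)$ operations.
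\end{enumerate}
\end{corollary}

None of these bounds uses fast matrix multiplication.

\section{Conclusion}

A gradient table inside HMC remains useful when smoothness is lost, provided that its entries are rounded without bias and refreshed according to their distance from a change. For logistic and hinge models in near-isotropic position, one sample from a warm start then costs polylogarithmically many passes over the data. Our bounds are for exact real arithmetic, and we have not run experiments. Losses with unbounded slope, such as the probit and Poisson losses, fall outside Assumption~\ref{as:2}. We do not know whether the $\tO(d^{3/2})$ passes used from a cold start can be reduced.

\appendix

\section{Proof of Main Theorems}

Recall that $R=1$, so $1/\sigma=\sqrt\kappa$ and $G=\sum_i|a_i|$. Let $q^*$ be the law of $(x,v,u)$ at the start of an epoch when $x\sim p^*$. By \eqref{eq:cond},
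$$q^*(dx,dv,du)\propto e^{-f_u(x)-|v|^2/2}\,dx\,dv\prod_i\nu_i(du_i).$$
We compare three dynamics on $[0,\tau]$. Each keeps $u$ fixed and has the form \eqref{eq:lin}.
\begin{itemize}
\item The \emph{exact} dynamics use $g_u(X_t)$ in place of $\tilde\nabla$.
\item The \emph{frozen} dynamics use $g_u(X_{kh})$ for $kh\le t<(k+1)h$.
\item The \emph{lazy} dynamics use the table of Algorithm~\ref{alg}.
\end{itemize}
The exact dynamics preserve $q^*$ by Lemma~\ref{le:inv}. For functions, $\|\cdot\|$ and $(\cdot,\cdot)$ denote the norm and inner product of $L^2(q^*)$. We put $\cL w=\Delta w-\ip{\nabla f}{\nabla w}$.

\begin{lemma}\label{le:contract}
Let an exact epoch start from a position with bounded density $1+g$ with respect to $p^*$. Then the final position has a density $1+g'$ with $\|g'\|^2\le(1-\frac1{7B})\|g\|^2$.
\end{lemma}

\begin{proof}
Let $T_t$ be the adjoint in $L^2(q^*)$ of the Markov semigroup of the exact dynamics. Since $q^*$ is invariant and paths are continuous, $T_t$ is a continuous semigroup of contractions. The state at time $\tau$ has density $1+F$ with respect to $q^*$, where $F=\int_0^\infty e^{-t}T_tg\,dt$. Thus $g'=\E_{q^*}[F\mid x]$ and $\|g'\|\le\|F\|$.

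We have $T_rF=e^r(F-\int_0^re^{-t}T_tg\,dt)$ and $(T_rF,F)\le\|F\|^2$. Differentiation at $r=0$ gives $(F-g,F)\le0$. Hence
\begin{equation}\label{eq:firm}
\|F-g\|^2\le\|g\|^2-\|F\|^2 .
\end{equation}

To bound $\|F-g\|$ from below, we use a test function of the kind standard in hypocoercivity \cite{dms,clw}. For $w\in C_c^\infty(\R^d)$ let
$$\psi=\ip{v}{\nabla w(x)},\qquad \chi=v^\top\nabla^2w(x)\,v-\ip{\nabla f_u(x)}{\nabla w(x)} .$$
By It\^o's formula, $\psi_t-\int_0^t(\chi_r-\psi_r)\,dr$ is a martingale. We have $\E\psi_0=0$, and $\tau$ is an independent exponential time. Therefore $\E\psi_\tau=\E(\chi_\tau-\psi_\tau)$, that is, $(1+F,\chi-2\psi)=0$.

By Lemma~\ref{le:mix}, $\E_{q^*}[\chi-2\psi\mid x]=\cL w$, which has mean zero. So $(F,\chi-2\psi)=0$, and
\begin{equation}\label{eq:test}
(g,\cL w)=(g-F,\chi-2\psi).
\end{equation}
Now decompose
$$\chi-2\psi=\cL w+(v^\top\nabla^2w\,v-\Delta w)-\ip{\nabla f_u-\nabla f}{\nabla w}-2\ip{v}{\nabla w}.$$
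Under $q^*$ and given $x$, the last three terms are centered and uncorrelated. The indicators in $g_u(x)$ are then independent Bernoulli variables with means $\phi_i'=\phi_i'(\ip{a_i}{x})$. Consequently
$$\|\chi-2\psi\|^2=\|\cL w\|^2+2\,\E_{p^*}|\nabla^2w|_{\rm F}^2+\E_{p^*}\sum_i\phi_i'(1-\phi_i')\ip{a_i}{\nabla w}^2+4\,\E_{p^*}|\nabla w|^2 .$$
By Lemma~\ref{le:bochner}(a) and (b), this is at most $(5+\max(2,B))\|\cL w\|^2\le7B\|\cL w\|^2$. Then \eqref{eq:test} gives $(g,\cL w)\le\sqrt{7B}\,\|F-g\|\,\|\cL w\|$. By Lemma~\ref{le:bochner}(c) we may let $\cL w\to g$, which yields $\|g\|^2\le7B\|F-g\|^2$. The claim follows from \eqref{eq:firm}.
\end{proof}

\begin{lemma}\label{le:couple}
A lazy epoch and an exact epoch from the same point $x\sim p^*$ can be coupled so that their paths agree on an event $\mathcal E$ with
$$\Pr(\mathcal E^c)\le\delta_h:=2Nh+G\sqrt{Bsh/\sigma}.$$
The number $n_i$ of refreshes of $y_i$ satisfies $\E[n_i\one_{\mathcal E}]\le1+24Bs\sqrt\kappa\,(1+\log(1/h))$.
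\end{lemma}

\begin{proof}
Write $\hat a_i=a_i/|a_i|$. Call a path \emph{slow} if $|\ip{\hat a_i}{X_{(k+1)h}-X_{kh}}|\le sh$ for all $i$ and all $k$ with $(k+1)h\le\tau$. The expected number of such $k$ is at most $1/h$. By Lemma~\ref{le:path}(b), the exact path is slow except with probability $2Nh$.

\emph{Exact and frozen dynamics.} Let $kh\le t<(k+1)h$. The $i$th indicator can differ at $X_t$ and $X_{kh}$ only if $r_i(X_{kh})\le sh$ or $|\ip{\hat a_i}{X_t-X_{kh}}|>sh$. On the exact path, Lemma~\ref{le:path} bounds the probability of this by $4Bsh/\sigma+2h^2\le5Bsh/\sigma$. Cauchy--Schwarz then gives
$$\E|g_u(X_t)-g_u(X_{kh})|^2\le5G^2Bsh/\sigma .$$
The two drifts differ by a bounded amount, so Girsanov's theorem applies. The relative entropy of the exact path with respect to the frozen path, averaged over $(x,v,u,\tau)$, is
$$\frac14\,\E\int_0^\tau|g_u(X_t)-g_u(X_{h\lfloor t/h\rfloor})|^2dt\le\frac54\,G^2Bsh/\sigma .$$
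By Pinsker's inequality, the two paths can be coupled, with the same $(x,v,u,\tau)$, to agree except with probability $G\sqrt{Bsh/\sigma}$. Let $\mathcal E$ be the event that they agree and are slow.

\emph{Frozen and lazy dynamics.} Drive both by the same Brownian motion, and suppose the frozen path is slow. Assume the two paths agree up to step $k$, and that $y_i$ is refreshed there at distance $r=r_i(X_{kh})$. The next refresh comes $n=\max\{1,\lceil r/(2sh)\rceil\}$ steps later. For $1\le j<n$ we have $jsh<r/2$. So at step $k+j$ the frozen path is on the same side of the hyperplane, and $y_i$ is still correct. By induction on the steps, the table equals $g_u(X_{kh})$ throughout every step $k$, and the two paths coincide.

\emph{Number of refreshes.} In the same notation, $r_i(X_{(k+j)h})\le3r/2\le3shn$ for $0\le j<n$. Each of these $n$ steps thus has $\min\{1,3sh/r_i\}\ge1/n$. Only the last such block can be cut short by $\tau$. Hence, on $\mathcal E$,
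$$n_i\le1+\sum_{k:\,kh\le\tau}\min\{1,3sh/r_i(X_{kh})\},$$
where $X$ is the exact path. Put $b=12Bsh/\sigma\ge h$. By Lemma~\ref{le:path}(a), each summand has expectation
$$\int_0^1\Pr(r_i<3sh/z)\,dz\le\int_0^1\min\{1,b/z\}\,dz\le b\,(1+\log(1/h)).$$
The time $\tau$ is independent of the exact dynamics, and the expected number of summands is at most $2/h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:warm}]
First start from $p^*$. The chain of exact epochs stays at $p^*$, so Lemma~\ref{le:couple} applies to each epoch in turn. For large $C$ we have $K\delta_h\le\varepsilon/4$. The lazy and exact chains therefore agree on an event of probability at least $1-\varepsilon/4$.

An epoch costs $O(Nd)$ to set up and $O(d+\log N)$ per refresh. By Lemma~\ref{le:couple}, the expected cost on this event is at most a number $T$ of the stated order. By Lemma~\ref{le:cut}, the stopped algorithm has expected cost at most $2T$, and its output equals that of the exact chain except with probability $\varepsilon/2$.

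For $\mu\le Mp^*$, reweight this coupling by $d\mu/dp^*$ at the common initial point. The expected cost becomes at most $2MT$, and the mass on which the outputs differ becomes at most $M\varepsilon/2$. Also $\|d\mu/dp^*-|\mu|\|\le M$. By Lemma~\ref{le:contract} and Cauchy--Schwarz, the exact chain ends within $\frac M2(1-\frac1{7B})^{K/2}\le M\varepsilon/2$ of $|\mu|p^*$ in total variation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cold}]
We anneal and round as in \cite{lv06}. After a linear change of variables and the subtraction of a known constant, $f=\frac12|x|^2+\ell$, where $\ell(0)=0$ and $\ell$ is $G_0$-Lipschitz. For $0<\beta\le1$, let $p_\beta\propto e^{-\beta f}$ have covariance $\Sigma_\beta$, and let $A(\beta)=\log\int e^{-\beta f}$. The potential $\beta f$ has the form \eqref{eq:f} with vectors $\beta a_i$ and losses $\beta\phi_i(\cdot/\beta)$. These losses satisfy Assumption~\ref{as:2} with the same $B$. For a large constant $C'$ put
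$$\delta=\Big(\frac{\varepsilon}{2dG_0}\Big)^{C'},\qquad q=2+\lceil\log(1/\delta)\rceil,\qquad\alpha=\frac1{4q\sqrt d},\qquad\beta_0=\frac{\delta^2}{G_0^2d}.$$

\emph{The initial law.} If $x=\xi/\sqrt{\beta_0}$ with $\xi\sim\mathcal N(0,I)$, then $|\beta_0\ell(x)|\le\delta|\xi|/\sqrt d$. Gaussian concentration gives $\E|e^{-\beta_0\ell(x)}-1|\le e^{\delta+\delta^2/2}-1\le2\delta$. Hence
\begin{equation}\label{eq:init}
\TV(\mathcal N(0,I/\beta_0),p_{\beta_0})\le2\delta,\qquad\big|A(\beta_0)-\tfrac d2\log(2\pi/\beta_0)\big|\le4\delta .
\end{equation}

\emph{One call.} Say that $S$ is \emph{good} for $\beta'$ if $\Sigma_{\beta'}/128\preceq S\preceq128\Sigma_{\beta'}$. An eigendecomposition gives $S=HH^\top$ with $H^\top H$ diagonal. In the coordinates $x=Hz$, the target $p_{\beta'}$ satisfies Assumption~\ref{as:3} with $\sigma^2=1/128$, $R^2=O(\log2d)$ and $G=O(RG_0)$, by the two parts of (F2). Transforming the data costs $\tO(Nd^2)$ once for each $S$.

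A \emph{call} applies the kernel $\mathcal K$ of Theorem~\ref{th:warm}, with accuracy $\delta$, in these coordinates. Let $\beta\le\beta'\le(1+\alpha)\beta$. By Lemma~\ref{le:anneal}, $p_\beta\le e\,p_{\beta'}$ outside an exceptional set of $p_\beta$-measure at most $\delta$. Splitting $\mu$ along this set gives
\begin{equation}\label{eq:call}
\TV(\mu\mathcal K,|\mu|\,p_{\beta'})\le e\delta+\delta\le4\delta\qquad\text{for every measure }\mu\le p_\beta .
\end{equation}
For an input drawn from $p_\beta$, the expected cost of the call outside the exceptional set is $\tO(B^2Nd)$.

\emph{Part (i).} Let $\beta_j=\min\{1,\beta_0(1+\alpha)^j\}$ for $j\le J$, where $\beta_J=1$ and $J=\tO(\sqrt d)$. Let $n=\tO(d)$ be the sample size in (F3). We keep two groups of $n$ points, each of which preconditions the other, as in \cite{emcee}. All points start as independent draws from $\mathcal N(0,I/\beta_0)$. Phase $j$ has two halves.
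\begin{enumerate}
\item Estimate the covariance from the second group. Use it to move each point of the first group by a call with target $p_{\beta_j}$.
\item Compute the estimate $S_j$ from the updated first group. Use it to move each point of the second group in the same way.
\end{enumerate}
Suppose that before a half phase the groups are independent and have exactly the intended product laws. By (F3) and Lemma~\ref{le:anneal}, except with probability $\delta$ the estimate is good for every $\beta\in[\beta_{j-1},\beta_j]$. Condition on a resting group with a good estimate. By \eqref{eq:call}, the moved group is within $4n\delta$ of $p_{\beta_j}^{\otimes n}$, and this law does not depend on the resting group. So after the half phase, the pair is within $(4n+1)\delta$ of two independent groups with the intended laws.

By induction, we can couple the run to an ideal run in which these laws are exact after every half phase. The probability that the runs differ, that an estimate is not good, or that an input is exceptional is $O(nJ\delta)$. This is at most $\varepsilon/100$ for large $C'$. Outside these events the expected cost is $\tO(JnB^2Nd+JNd^2)=\tO(B^2Nd^{5/2})$. Output any final point and apply Lemma~\ref{le:cut}.

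\emph{Part (ii).} Run part (i), and condition on $S_1,\dots,S_J$ being good on their intervals. From now on we use fresh randomness. Put $\Lambda_0=\log(1/\beta_0)$, and let $K'$ be the least integer with
$$\theta:=\Lambda_0/K'\le\min\{\alpha/2,\ \varepsilon^2/(800d\Lambda_0)\}.$$
Then $K'=\tO(d/\varepsilon^2)$. Let $b_k=\beta_0e^{k\theta}$, $\eta=e^\theta-1\le2\theta$ and $\rho=K'd\eta^2\le\varepsilon^2/200$.

Draw $X_0\sim\mathcal N(0,I/\beta_0)$. Obtain $X_k$ from $X_{k-1}$ by a call with target $p_{b_k}$, using the $S_j$ whose interval contains $b_k$. Output
$$\hat A=\tfrac d2\log(2\pi/\beta_0)-\sum_{k<K'}\eta b_kf(X_k).$$
We have $A'(\beta)=-\E_{p_\beta}f$, and $0\le A''(\beta)\le d/\beta^2$ by (F4). So $A(b_{k+1})-A(b_k)+\eta b_k\E_{p_{b_k}}f$ lies in $[0,d\eta^2/2]$. With $Y_k(x)=\eta b_k(f(x)-\E_{p_{b_k}}f)$, it follows from \eqref{eq:init} that
$$|\hat A-A(1)|\le4\delta+\rho/2+\Big|\sum_{k<K'}Y_k(X_k)\Big| .$$

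Let $\bar Y_k$ be $Y_k$ clipped to $[-1,1]$. Under $p_{b_k}$, the variable $Y_k$ is centered with variance at most $d\eta^2$. Under this law, each of $\Pr(Y_k\ne\bar Y_k)$, $|\E\bar Y_k|$ and $\E\bar Y_k^2$ is therefore at most $d\eta^2$.

By \eqref{eq:init} and \eqref{eq:call}, the law of $X_k$ is within $O(K'\delta)$ of $p_{b_k}$. For $j<k$ and measurable sets $E,E'$, apply \eqref{eq:call} repeatedly, starting from the restriction of $p_{b_j}$ to $E$. This gives
$$\Pr(X_j\in E,\ X_k\in E')=p_{b_j}(E)\,p_{b_k}(E')+O(K'\delta).$$
Integrating over level sets, we get $\E[\bar Y_j(X_j)\bar Y_k(X_k)]\le(d\eta^2)^2+O(K'\delta)$. For large $C'$, therefore,
$$\E\Big(\sum_{k<K'}\bar Y_k(X_k)\Big)^2\le\rho+\rho^2+O(K'^3\delta)\le\varepsilon^2/100 .$$
The clipped sum exceeds $\varepsilon/2$ in absolute value with probability at most $1/25$. Some term is clipped, or some input is exceptional, with probability at most $\rho+O(K'^2\delta)\le1/100$. Outside these events $|\hat A-A(1)|\le\varepsilon$, and the expected additional cost is $\tO(K'B^2Nd+JNd^2)$. Stopping the whole procedure at ten times the bound on its expected cost loses probability at most $1/10$. The total failure probability is below $1/4$.
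\end{proof}

\section{Technical Lemmas}

\begin{lemma}\label{le:mix}
Let $\phi$ satisfy Assumption~\ref{as:2}, and let $\nu$ be its measure. For every $t$,
$$\int e^{-(t-u)_+}\nu(du)=e^{-\phi(t)},\qquad\nu((-\infty,t]\mid t)=\phi'(t),\qquad\nu(\cdot\mid t)\le2B\,d\phi' .$$
\end{lemma}

\begin{proof}
Let $\Phi_-(u)=e^{u-\phi(u)}\phi'(u)$ and $\Phi_+(u)=e^{-\phi(u)}(1-\phi'(u))$. The product rule gives $d\Phi_-=e^u\,d\nu$ and $d\Phi_+=-d\nu$. Both $\phi$ and $u-\phi(u)$ are nondecreasing, so $\Phi_-(-\infty)=\Phi_+(+\infty)=0$. Thus
$$\int_{u\le t}e^{u-t}\nu(du)=e^{-\phi(t)}\phi'(t),\qquad\nu((t,\infty))=e^{-\phi(t)}(1-\phi'(t)).$$
This proves the first two claims. The same monotonicity gives $\phi(t)-\phi(u)\le(t-u)_+$. Hence $\nu(du\mid t)\le\phi'(1-\phi')\,du+d\phi'\le(1+B)\,d\phi'$.
\end{proof}

\begin{lemma}\label{le:inv}
The exact dynamics have a unique weak solution, and they preserve $q^*$.
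\end{lemma}

\begin{proof}
The drift is linear plus a bounded measurable term. Existence and uniqueness follow from Girsanov's theorem, which also shows that $X_t$ has a density for $t>0$.

Fix $u$ with $\int e^{-f_u}<\infty$; by Fubini's theorem this holds for $q^*$-almost every $u$. Mollify the hinges to get smooth potentials $f_{u,n}$ with Lipschitz gradients. It is classical that \eqref{eq:uld} with potential $f_{u,n}$ preserves $e^{-f_{u,n}(x)-|v|^2/2}\,dx\,dv$. As $n\to\infty$, $f_{u,n}\to f_u$ uniformly, and $\nabla f_{u,n}-\nabla f_u\to0$ boundedly and almost everywhere. By Girsanov's theorem and dominated convergence, the transition laws from each point converge in total variation. The invariant measures also converge in total variation, so invariance passes to the limit.
\end{proof}

\begin{lemma}\label{le:bochner}
For $w\in C_c^\infty(\R^d)$:
\begin{enumerate}
\item[(a)] $\E_{p^*}|\nabla^2w|_{\rm F}^2+B^{-1}\E_{p^*}\sum_i\phi_i'(1-\phi_i')\ip{a_i}{\nabla w}^2\le\|\cL w\|^2$.
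\item[(b)] $\E_{p^*}|\nabla w|^2\le\|\cL w\|^2$.
\item[(c)] The functions $\cL w$ are dense among the mean-zero functions in $L^2(p^*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Replace each $\phi_i$ by $\phi_i*\zeta_n$, where $\zeta_n$ is a mollifier. Call the resulting potential $f_n$ and its operator $\cL_n$. Integration by parts gives Bochner's identity
$$\int(\cL_nw)^2e^{-f_n}=\int\big(|\nabla^2w|_{\rm F}^2+\nabla w^\top\nabla^2f_n\nabla w\big)e^{-f_n}.$$
Use $Q\succeq0$ and $(\phi_i*\zeta_n)''\ge B^{-1}(\phi_i'(1-\phi_i'))*\zeta_n$ to bound the right side from below. The integrands that remain are uniformly bounded, have a common compact support, and converge almost everywhere. Let $n\to\infty$.

(b) By the Poincar\'e inequality with $R=1$,
$$\E_{p^*}|\nabla w|^2=-(w-\E_{p^*}w,\cL w)\le(\E_{p^*}|\nabla w|^2)^{1/2}\,\|\cL w\| .$$

(c) Let $g\in L^2(p^*)$ be orthogonal to every $\cL w$. By (F5), $g$ lies in the kernel of the closure of $\cL$. So there are $w_n\to g$ with $\cL w_n\to0$ in $L^2(p^*)$. By (b) and the Poincar\'e inequality, $g$ is constant.
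\end{proof}

\begin{lemma}\label{le:path}
Run the exact dynamics from $q^*$. For all $i$, $t\ge0$, $z>0$ and $0<t'\le h$:
\begin{enumerate}
\item[(a)] $\Pr(r_i(X_t)\le z)\le4Bz/\sigma$.
\item[(b)] $\Pr(|\ip{\hat a_i}{X_{t+t'}-X_t}|>sh)\le2h^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemmas~\ref{le:mix} and~\ref{le:inv}, the joint law of $(\ip{a_i}{X_t},u_i)$ is at most $2B$ times the product of its first marginal and the probability measure $d\phi_i'$. By (F1), that marginal gives mass at most $2z/\sigma$ to any interval of length $2z|a_i|$.

(b) The increment equals $t'\xi$, where $\xi$ is the time average of the standard Gaussians $\ip{\hat a_i}{V_r}$ over $[t,t+t']$. Jensen's inequality gives $\E e^{\lambda\xi}\le e^{\lambda^2/2}$ for all $\lambda$. So $\Pr(|\xi|>s)\le2e^{-s^2/2}=2h^2$.
\end{proof}

\begin{lemma}\label{le:cut}
Let an algorithm have cost $\mathsf T$, and let $\mathcal E$ be an event with $\Pr(\mathcal E^c)\le\eta$ and $\E[\mathsf T\one_{\mathcal E}]\le T$. If the algorithm is stopped after $T/\eta$ operations, its expected cost is at most $2T$. With probability at least $1-2\eta$, the event $\mathcal E$ holds and the algorithm is not stopped.
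\end{lemma}

\begin{proof}
The complement of $\mathcal E$ contributes at most $\eta\cdot T/\eta$ to the expected cost. Markov's inequality gives $\Pr(\mathcal E,\ \mathsf T>T/\eta)\le\eta$.
\end{proof}

\begin{lemma}\label{le:cov}
If two log-concave laws are within $1/4$ in total variation, their covariances satisfy $\Sigma'\preceq64\Sigma$.
\end{lemma}

\begin{proof}
Fix a direction, with standard deviations $\varsigma$ and $\varsigma'$ under the two laws. By Chebyshev's inequality, some interval of length $4\varsigma$ has mass at least $3/4$ under the first marginal. It has mass at least $1/2$ under the second. By (F1), $4\varsigma/\varsigma'\ge1/2$.
\end{proof}

\begin{lemma}\label{le:anneal}
In the notation of the proof of Theorem~\ref{th:cold}, let $\beta\le\beta'\le(1+\alpha)\beta$. Then $p_\beta(\{p_\beta>e\,p_{\beta'}\})\le\delta$ and $\Sigma_\beta/64\preceq\Sigma_{\beta'}\preceq64\Sigma_\beta$.
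\end{lemma}

\begin{proof}
Put $b=\beta'-\beta$, so that $qb\le\beta/4$. By (F4), $A''\le4d/\beta^2$ on $[\beta/2,\infty)$. The linear terms cancel in Taylor's formula, which gives
$$\log\E_{p_\beta}(p_\beta/p_{\beta'})^q=A(\beta-qb)+qA(\beta+b)-(q+1)A(\beta)\le2d(q^2+q)\alpha^2\le\tfrac14 .$$
By Markov's inequality, the probability in the first claim is at most $e^{1/4-q}\le\delta$. By Jensen's inequality, the relative entropy of $p_\beta$ with respect to $p_{\beta'}$ is at most $1/(4q)\le1/8$. Pinsker's inequality gives $\TV(p_\beta,p_{\beta'})\le1/4$, and Lemma~\ref{le:cov} applies in both directions.
\end{proof}

\section{Proof of Corollaries~\ref{co:logistic}--\ref{co:poly}}\label{app:cor}

\emph{Logistic regression.} Discard zero features. Take $Q=mI$, $\phi_i(t)=\log(1+e^t)$, and $a_i=\mp z_i$ for the label $\pm1$. Then $\phi_i''=\phi_i'(1-\phi_i')$, so $B=1$ and Theorem~\ref{th:cold} applies.

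It remains to check that thresholds can be drawn at unit cost. For any loss $\phi$, the proof of Lemma~\ref{le:mix} gives
$$\nu((-\infty,u]\mid t)=e^{\phi(t)-t}\Phi_-(u)\ \ (u\le t),\qquad\nu((u,\infty)\mid t)=e^{\phi(t)}\Phi_+(u)\ \ (u\ge t).$$
For $\phi(t)=\beta\log(1+e^{t/\beta})$ we have $\Phi_\pm(u)=(1+e^{\pm u/\beta})^{-1-\beta}$. So the distribution function can be inverted in closed form.

\medskip
\emph{Piecewise linear losses.} Each such term is an affine function plus $(\ip{a_i}{x}-b_i)_+$, after its weight is absorbed into $a_i$ and $b_i$. For a hinge, $\phi_i'(1-\phi_i')=0$ and the threshold is deterministic.

\medskip
\emph{Polytopes.} Let $\delta=\varepsilon/8$, $\lambda=d/\delta$ and
$$f(x)=\tfrac m2|x|^2+\lambda\sum_i(\ip{a_i}{x}-1)_+,\qquad0\le m\le2\delta/D^2 .$$
On $P$ we have $f\le\delta$. For $z\ge0$, the set $\{f\le z\}$ lies in $(1+z/\lambda)P$. Therefore
$$e^{-\delta}\,\mathrm{vol}(P)\le Z\le\mathrm{vol}(P)\int_0^\infty e^{-z}(1+z/\lambda)^d\,dz\le\frac{\mathrm{vol}(P)}{1-\delta}.$$
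It follows that $|\log Z-\log\mathrm{vol}(P)|\le2\delta$, and that $p^*$ is at least $1-2\delta$ times the uniform law on $P$. In particular the two laws are within $2\delta$ in total variation.

For (i), take $m=0$. The start is $2M$-warm for $p^*$. By Lemma~\ref{le:cov} and (F2), Assumption~\ref{as:3} holds with $\kappa=O(\log2d)$. Since $|a_i|\le D$, we have $G\le R\lambda ND$. Apply Theorem~\ref{th:warm} with accuracy $\varepsilon/(4M)$.

For (ii), take $m=2\delta/D^2$. Then $G_0\le1+\lambda ND/\sqrt m$ is polynomial in $N$, $D$ and $1/\varepsilon$. Apply Theorem~\ref{th:cold} with accuracy $\varepsilon/2$. \qed

\end{document}
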